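# Optimal Sample Complexity of Learning Gated Graph Convolutional Networks on Unbalanced Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Liu, Chen and Xiong (2022) analyze how a graph convolutional network (GCN) trained with topology sampling competes with three-layer targets that contain one multiplicative gate. Their label requirement has degree twelve in the largest row sum of the effective adjacency matrix and degree four in the maximum node degree. This paper determines the best possible dependence on the graph, for given node features and bounded Lipschitz activations.

Excess risk $\epsilon$ is attainable from $O(h/\epsilon^2)$ labels, where $h$ is the h-index of the squared row sums, and no algorithm does better in the worst case. The optimal exponents are therefore two for the row sum and one for the degree, and the hardest $N$-node graph needs $\Theta(\sqrt N/\epsilon^2)$ labels. With $g$ gated layers, the hardest graph needs $\Theta(N^{m/(m+1)}/\epsilon^2)$ labels, where $m=\lceil g/2\rceil$, so only every second gate raises the exponent. The optimal row-sum exponent is $g(g+1)$, which is quadratic in the depth. All bounds match without logarithmic factors.

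## 1. Introduction

GCNs (Kipf & Welling, 2017) propagate embeddings with a normalized adjacency matrix $A$. Its spectral norm is always one, but the row sum at a hub can be as large as the square root of the hub's degree.

Li et al. (2022) treat this imbalance through an *effective adjacency matrix* $A^*$, in which sampling can scale down the influence of dominant nodes. They compare the trained network with the best target of the form $A^*(\Phi(r_1)\odot r_2)C^*$, where $r_1$ and $r_2$ are two-layer GCN embeddings. Up to logarithms and factors describing the targets, their Theorem 3.1 asks for

$$\epsilon^{-2}\,\|A^*\|_\infty^8\,(1+\|A^*\|_\infty)^4\,\Delta^4 \tag{1}$$

labeled nodes, where $\Delta$ is the maximum degree including the self-loop. When $\|A^*\|_\infty$ is of order one, this exceeds the number of nodes once $\Delta\gg N^{1/4}$. They note that the bound is only sufficient, which leaves the following question:

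> *How many labels does an unbalanced graph really cost, and how does the cost change with depth?*

**Contributions.** This paper gives matching upper and lower bounds for these targets and for their extension to any fixed depth.

*First*, at three layers, the graph factor in (1) can be replaced by the h-index of the squared row sums, and this is optimal. The index is at most of order $\min\{1+\|A^*\|_\infty^2,\Delta,\sqrt N\}$. A vanishing fraction of labeled nodes thus suffices on every graph.

*Second*, for every number of gates, we find the minimax rate jointly in the graph size and the maximum degree. With no degree restriction, the exponent of $N$ follows the sequence $\frac12,\frac12,\frac23,\frac23,\frac34,\frac34,\dots$

*Third*, a bound stated only in terms of $\|A\|_\infty$ must have exponent $g(g+1)$, and that exponent suffices. We also show that replacing $A$ by a balanced $A^*$ can lose a constant amount of risk.

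The lower bounds cover all algorithms, with or without topology sampling. The upper bounds are uniform convergence bounds for given features. They are attained by empirical risk minimization over the targets, and they make no claim about running time.

### 1.1 Related Works

**Generalization bounds for graph networks.** For graph-level prediction, Garg et al. (2020) and Liao et al. (2021) give degree-dependent bounds. Ju et al. (2023) replace the degree by the spectral norm and give a matching example for the generalization gap. They also point out that stars separate the spectral norm from the row-sum norm.

For node prediction, Verma & Zhang (2019) analyze one layer through stability. The transductive bound of Esser et al. (2021) contains a power of $\|A\|_\infty$ that is linear in the depth. Chen et al. (2026) prove an oracle inequality that depends on the size of the receptive field. Ayday et al. (2026) survey the area. For the gated targets studied here, (1) is the only earlier bound known to us, and we know of no earlier graph-dependent lower bound.

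**Origins of the model and the tools.** The product form of the targets comes from Allen-Zhu et al. (2019), and the layer is a gated linear unit (Dauphin et al., 2017). Covering a network layer by layer follows Bartlett et al. (2017). Our additions are to cover two gates in one step and to adapt the norms to the labeled nodes. The testing argument is Assouad's method (see Tsybakov, 2009). Eppstein & Spiro (2009) use Hirsch's index of the degree sequence as a graph parameter, whereas we apply it to squared row sums.

### 1.2 Notations

$Y_i$ is the $i$th row of a matrix $Y$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean norm, the Frobenius norm and the largest absolute row sum. Scalar functions, inequalities and products of vectors are entrywise, and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the depth, the width and the activations.

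## 2. Learning Gated GCNs: Formulation and Main Components

**Graph setup.** Let $G$ be an undirected graph on $[N]$. Write $i\sim j$ if $i$ and $j$ are equal or adjacent. Let $d_i=|\{j:j\sim i\}|\le\Delta$. Define

$$A_{ij}=\frac{\mathbb 1[i\sim j]}{\sqrt{d_id_j}},\qquad M_{ij}=\frac{\mathbb 1[i\sim j]}{d_i}.$$

The feature matrix $X$ has rows of norm at most one, in any dimension. An effective adjacency matrix is any $A^*$ with $0\le A^*\le A$. This includes $A$ and the matrices $AP^*$ of Li et al. with $0\le P^*\le I$.

**Concept class.** Fix a width $p$ and a number of gates $g\ge1$. The class $\mathcal F_g(A^*)\subset\mathbb R^N$ consists of the outputs $F$ of the $(g+2)$-layer networks

$$
\begin{aligned}
H^{(0)}&=\phi(A^*XW),\\
H^{(l)}&=\Phi(A^*H^{(l-1)}V_l)\odot(A^*H^{(l-1)}U_l),\qquad 1\le l\le g,\\
F&=A^*H^{(g)}\beta .
\end{aligned}\tag{2}
$$

Each weight matrix has $p$ columns of norm at most one, and $\beta\in[-1,1]^p$. The scalar-output targets of Li et al. arise from $g=1$ by placing their two first-layer embeddings side by side.

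**Labels and risk.** Node $i$ has a label distribution $\mathcal D_i$, and labels are independent across nodes. Any fixed labeling is a special case. The learner sees $G$, $X$ and the labels on a uniformly random set $\Omega$ of $n\le N$ nodes. Put

$$\mathcal L(F)=\frac1N\sum_{i}\mathbb E_{y\sim\mathcal D_i}L(F_i,y),\qquad \mathcal L_\Omega(F)=\frac1n\sum_{i\in\Omega}L(F_i,y_i),$$

and let $\mathrm{OPT}_{A^*}$ be the minimum of $\mathcal L$ over $\mathcal F_g(A^*)$. This is the model of Li et al. with noiseless features, so our lower bounds also hold in their more general model. We study

$$\Gamma_n(A^*)=\sup_{(\mathcal D_i)}\mathbb E\sup_{F\in\mathcal F_g(A^*)}|\mathcal L(F)-\mathcal L_\Omega(F)|,\qquad
\mathcal E_n(G,X)=\inf_{\hat F}\sup_{(\mathcal D_i)}\big[\mathbb E\,\mathcal L(\hat F)-\mathrm{OPT}_A\big].$$

The infimum runs over all randomized learners with values in $\mathbb R^N$.

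**Assumptions.** All results use (A1). The lower bounds also use (A2).

* **(A1)** The activations are 1-Lipschitz and bounded by one in absolute value. The loss is nonnegative and 1-Lipschitz, with $L(0,y)\le1$. In the upper bounds, each column may have its own activation.
* **(A2)** The width is at least three. The activations are odd, and $\phi(t)\asymp\Phi(t)\asymp\min\{t,1\}$ for $t\ge0$. Labels are $\pm1$, and $L$ is convex with $L(t,y)=1-yt$ for $|t|\le\frac12$.

Both hold for $\tanh t$ and for the entire function $\operatorname{erf}(\sqrt\pi t/2)$. Admissible losses include the hinge loss, the absolute loss and the Huber loss of $t-\frac32y$. The error function and this Huber loss also meet the requirements of Li et al.

Under (A1), the zero predictor and empirical risk minimization give

$$\mathcal E_n(G,X)\le\min\{1,\,2\Gamma_n(A)\}.\tag{3}$$

## 3. Main Theoretical Results

### 3.1 Informal Key Theoretical Findings

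**1. A gate turns a hub into an amplifier.** A signal that travels from the $a$ leaves of a star to its center is multiplied by about $\sqrt a$. It is divided by $\sqrt a$ on the way back. The gate supplies a second factor $\sqrt a$ at the center, and this factor survives. A unit weight vector can then set the signs of $a$ different stars independently.

**2. Strong hubs are scarce.** The squared row sums add up to at most $N$. Hubs that amplify strongly are therefore few enough to be treated as free parameters. The h-index balances their number against their strength.

**3. Two consecutive gates cost no more than one.** To amplify twice in a row, hubs must be densely joined to other hubs. These edges average the signals and reduce the number that can be set independently. Formally, one gate and two consecutive gates both act through a matrix of Frobenius norm $O(\sqrt N)$.

### 3.2 Hard Graph Topologies

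**The hub component $K(a,b)$.** For integers $a\ge b\ge1$, join each of $2b$ *major* nodes to each of $2a$ *minor* nodes. Attach $a$ leaves to every major node and $b$ leaves to every minor node. The values of $d_i$ are $3a+1$, $3b+1$ and $2$. There are at most $8ab$ nodes.

**The layered component $T(q)$.** For an integer $q\ge1$, take levels $\mathcal V_0,\dots,\mathcal V_{g+2}$ with $|\mathcal V_l|=q^{2g+3-l}$. Cover each pair $\mathcal V_l,\mathcal V_{l+1}$ by disjoint complete bipartite graphs, each with $q^{l+1}$ nodes in $\mathcal V_l$ and $q^l$ nodes in $\mathcal V_{l+1}$. A node of $\mathcal V_l$ then has $q^l$ neighbors in each adjacent level.

### 3.3 Sample Complexity Guarantees

Let $h(A^*)$ be the least positive integer $h$ such that at most $h$ rows of $A^*$ have squared sum greater than $h$. By Lemma A.1,

$$h(A^*)\le\min\{1+\|A^*\|_\infty^2,\ \Delta,\ \lceil\sqrt N\rceil\}.$$

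**Theorem 3.1 (three layers).** *Let $g=1$.*

*(a) For all $G$, $X$ and $A^*$, we have $\Gamma_n(A^*)\lesssim\sqrt{h(A^*)/n}$.*

*(b) For every integer $1\le h\le\sqrt N$, there is an $N$-node instance $(G,X)$ with $\max_id_i$, $\|A\|_\infty^2$ and $h(A)$ all at most $h$, such that $\mathcal E_n(G,X)\gtrsim\min\{1,\sqrt{h/n}\}$ for every $n\le N$.*

If $\|A^*\|_\infty=O(1)$, the activations receive bounded inputs. Arbitrary smooth activations can then be truncated and rescaled to satisfy (A1). In this regime $O(\epsilon^{-2})$ labels suffice, with no dependence on $\Delta$ or $N$.

For general depth, define

$$\kappa_g(N,\Delta)=\min_{r=0,1,\dots,\lceil g/2\rceil}\Big(\Delta^{(g-2r)_+}N^{r}\Big)^{1/(r+1)}.\tag{4}$$

**Theorem 3.2 (size and degree).** *For all $G$, $X$ and $A^*$, we have $\Gamma_n(A^*)\lesssim\sqrt{\kappa_g(N,\Delta)/n}$. Moreover, for all $1\le n,\Delta\le N$,*

$$\sup_{G,X}\ \mathcal E_n(G,X)\asymp\min\Big\{1,\sqrt{\kappa_g(N,\Delta)/n}\Big\},$$

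*where $G$ ranges over $N$-node graphs with $\max_i d_i\le\Delta$.*

In particular, $\kappa_g=\Delta^g$ when $N\ge\Delta^{g+2}$. With no degree restriction, $\kappa_g=N^{m/(m+1)}$ for $m=\lceil g/2\rceil$.

**Theorem 3.3 (row sums).** *Let $R\ge3$. If $\|A^*\|_\infty\le R$, then $\Gamma_n(A^*)\lesssim\sqrt{R^{g(g+1)}/n}$. Conversely, if $N\ge n\ge(g+3)R^{(g+2)(g+5)}$, some $N$-node instance has $\|A\|_\infty\le R$ and $\mathcal E_n(G,X)\gtrsim\sqrt{R^{g(g+1)}/n}$.*

A more balanced $A^*$ needs fewer labels, but it also changes the benchmark. The next statement shows that this change can be substantial.

**Corollary 3.4 (price of balancing).** *There is a constant $c>0$ with the following property. On the instance of Theorem 3.1(b), for every $A^*$ with $h(A^*)\le ch$, some label distributions satisfy $\mathrm{OPT}_{A^*}\ge\mathrm{OPT}_A+c$.*

## 4. Numerical Illustration

No experiments were run. The table evaluates (4) and lists the exponent of $N$ in the number of labels needed at small constant accuracy. The first row evaluates (1) with $\|A^*\|_\infty=1$.

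| Gates | $\Delta=N^{1/10}$ | $\Delta=N^{1/4}$ | Unrestricted |
|---|---|---|---|
| 1, bound (1) | 2/5 | 1 | vacuous |
| 1, optimal | 1/10 | 1/4 | 1/2 |
| 2, optimal | 1/5 | 1/2 | 1/2 |
| 3, optimal | 3/10 | 5/8 | 2/3 |
| 4, optimal | 2/5 | 2/3 | 2/3 |
| 5, optimal | 1/2 | 3/4 | 3/4 |

## 5. Conclusion

The labels needed to learn gated GCNs depend polynomially on the imbalance of the graph, although the spectral norm of $A$ is always one. This paper identifies the exponents at every fixed depth. It remains open to find the optimal dependence on the width, to characterize each individual graph, and to determine which rates efficient algorithms attain.

---

## A. Preliminaries

Write $B=A^*$, $s^{(l)}=B^l\mathbf 1$, $t^{(l)}=\mathbf 1+s^{(l)}$ and $D_l=\operatorname{diag}(t^{(l)})$. For $\nu\in\mathbb R_{\ge0}^N$, put $\|Y\|_\nu^2=\sum_i\nu_i\|Y_i\|^2$.

Call a random $\nu\ge0$ *fair* if $\mathbb E\nu_i\le1/N$ for all $i$. Fairness is preserved by any fixed nonnegative matrix with row sums at most one, and in particular by $M$.

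**Lemma A.1.**

1. $s^{(l)}_i\le\min\{\sqrt{d_i},\|B\|_\infty^l\}$ and $\|s^{(l)}\|^2\le N$.
2. $\|BY\|_\nu\le\|Y\|_{M\nu}$.
3. $\|D_l\|_F\le2\sqrt N$ and $\|D_lBD_{l-1}\|_F\le4\sqrt N$.

**Proof.** We have $\mathbf 1\le\sqrt d$ and $A\sqrt d=\sqrt d$, which gives $s^{(l)}\le\sqrt d$. The bound by $\|B\|_\infty^l$ is immediate. The matrix $A$ is symmetric and similar to the stochastic matrix $M$, so its spectral norm is one. Since $0\le s^{(l)}\le A^l\mathbf 1$, part 1 follows.

Cauchy–Schwarz gives $\|(BY)_i\|^2\le\sum_{j\sim i}\|Y_j\|^2/d_j$. Multiplying by $\nu_i$ and summing proves part 2.

Finally, $\|t^{(l)}\|\le2\sqrt N$ and $t^{(l-1)}\le2\sqrt d$. Hence

$$\|D_lBD_{l-1}\|_F^2\le\sum_i(t_i^{(l)})^2\sum_{j\sim i}\frac{4d_j}{d_id_j}=4\|t^{(l)}\|^2\le16N.\qquad\square$$

Let $w(K)=\mathbb E\sup_{x\in K}\langle\xi,x\rangle$, where $\xi$ is standard Gaussian. We use the following standard facts, in which $C$ is an absolute constant. See Vershynin (2018) for (F1)–(F3).

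* **(F1) Sudakov–Fernique.** If $\|x_\omega-x_{\omega'}\|\le\|J(\omega-\omega')\|$ for a linear map $J$ and indices of norm at most $\rho$, then $w(\{x_\omega\})\le\rho\|J\|_F$.
* **(F2) Sudakov.** For an integer $k\ge1$, a ball of radius $\rho$ can be split into at most $2^k$ sets whose images under $J$ have diameter at most $C\rho\|J\|_F/\sqrt k$.
* **(F3) Dudley.** If $e_k$ is the infimum of the largest diameter over partitions of $K$ into at most $2^k$ sets, then $w(K)\le C\sum_{k\ge0}e_k/\sqrt{k+1}$.
* **(F4) Hoeffding (1963), in the vector form of Gross & Nesme (2010).** A convex function of the vector of sample counts has no larger expectation without replacement than with replacement.
* **(F5) Symmetrization and contraction (Ledoux & Talagrand, 1991).** For independent pairs $(i_j,y_j)$ and a loss as in (A1),
$$\mathbb E\sup_F\Big|\sum_{j\le n}\big(L(F_{i_j},y_j)-\mathbb EL(F_{i_j},y_j)\big)\Big|\le C\sqrt n+C\,\mathbb E\sup_F\Big|\sum_{j\le n}\xi_jF_{i_j}\Big|.$$

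## B. Upper Bounds

### B.1 Lemmas

#### B.1.1 Reduction to weighted widths

Let $w_\nu$ be the Gaussian width of $\{\sqrt\nu\,F:F\in\mathcal F_g(B)\}$.

**Lemma B.1.** $\Gamma_n(B)\lesssim n^{-1/2}\big(1+\sup_{\nu\text{ fair}}\mathbb Ew_\nu\big)$.

**Proof.** Split $\mathcal L_\Omega-\mathcal L$ into $\mathcal L_\Omega-\mathbb E[\mathcal L_\Omega\mid\Omega]$ and $\mathbb E[\mathcal L_\Omega\mid\Omega]-\mathcal L$. Apply (F5) to the first term conditionally on $\Omega$.

The supremum of the absolute value of the second term is convex in the sample counts. By (F4) we may sample with replacement. We then apply (F5) to the losses averaged over $\mathcal D_i$.

In both cases the empirical distribution $\nu$ of the sampled nodes is fair. The class is closed under negation, so the Gaussian term in (F5) equals $\sqrt n\,\mathbb Ew_\nu$. $\square$

#### B.1.2 Perturbation of one layer

Write the parameters as $\omega=(W,\theta)$, where $\theta$ lists the entries of all $V_l$, $U_l$ and $\beta$. Then $\|\omega\|\lesssim1$ and $\dim\theta\lesssim1$. To track changes in $\theta$, augment the embeddings to

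$$Y^{(l)}=\big[H^{(l)},\ s^{(l)}\theta^\top\big].$$

The symbol $\partial$ denotes the difference between the values at two parameter vectors.

**Lemma B.2.** *We have $\|H_i^{(l)}\|\lesssim s_i^{(l)}$ and $|F_i|\lesssim s_i^{(g+1)}$. For $1\le l\le g$,*

$$\|\partial Y_i^{(l)}\|\lesssim t_i^{(l)}\|(B\,\partial Y^{(l-1)})_i\|,\qquad|\partial F_i|\lesssim\|(B\,\partial Y^{(g)})_i\|.\tag{5}$$

*For every fair $\nu$, there is a linear map $J_\nu$ with $\|\partial Y^{(0)}\|_\nu\le\|J_\nu\,\partial\omega\|$ and $\mathbb E\|J_\nu\|_F^2\lesssim1$.*

**Proof.** The size bounds follow by induction, because the activations are bounded.

For $1\le l\le g+1$, put $Z=BH^{(l-1)}$. Then $BY^{(l-1)}=[Z,\ s^{(l)}\theta^\top]$ and $\|Z_i\|\lesssim s_i^{(l)}$. For any weight column $v$ contained in $\theta$,

$$|\partial(Z_iv)|\lesssim\|\partial Z_i\|+s_i^{(l)}\|\partial\theta\|\lesssim\|(B\,\partial Y^{(l-1)})_i\|.$$

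Taking $l=g+1$ and $v=\beta$ proves the bound on $\partial F$. For a gate with columns $v,u$,

$$|\partial(\Phi(Z_iv)\,Z_iu)|\lesssim s_i^{(l)}|\partial(Z_iv)|+|\partial(Z_iu)|.$$

The appended columns of $Y^{(l)}$ and $BY^{(l-1)}$ agree, so (5) follows.

By Lemma A.1(2),

$$\|\partial Y^{(0)}\|_\nu^2\le\|X\partial W\|_{M\nu}^2+\Big(\sum_i\nu_i\Big)\|\partial\theta\|^2.$$

The right side equals $\|J_\nu\partial\omega\|^2$ for a linear map with $\|J_\nu\|_F^2\lesssim\sum_i(M\nu+\nu)_i$. This sum has expectation at most two. $\square$

Combining (5) with Lemma A.1(2) gives

$$\|\partial Y^{(l)}\|_\nu\lesssim\|t^{(l)}\|_\infty\|\partial Y^{(l-1)}\|_{M\nu},\qquad\|\partial F\|_\nu\lesssim\|\partial Y^{(g)}\|_{M\nu}.\tag{6}$$

#### B.1.3 Covering two gates in one step

Let $e_k(Y,\nu)$ be the infimum of all $\rho$ such that the parameter set splits into at most $2^k$ cells, within each of which $\|\partial Y\|_\nu\le\rho$.

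**Lemma B.3.** *Let $b\in\{1,2\}$ and $b\le l\le g$. For every fair $\nu$ there is a fair $\tilde\nu$ such that, for all integers $k'\ge0$ and $k\ge1$,*

$$e_{k'+k}(Y^{(l)},\nu)\lesssim\sqrt{N/k}\;e_{k'}(Y^{(l-b)},\tilde\nu).$$

**Proof.** Put $Q=D_{l-b+1}^{-1}Y^{(l-b+1)}$. Put $T=D_l$ if $b=1$, and $T=D_lBD_{l-1}$ if $b=2$. In both cases $\|T\|_F\le4\sqrt N$, and (5) gives

$$\|\partial Y^{(l)}_i\|\lesssim\|(T\partial Q)_i\|,\qquad\|\partial Q_i\|\lesssim\|(B\,\partial Y^{(l-b)})_i\|.$$

Define

$$\nu'_j=\frac{\sum_i\nu_iT_{ij}^2}{\sum_iT_{ij}^2},\qquad T'_{ij}=\frac{\sqrt{\nu_i}\,T_{ij}}{\sqrt{\nu'_j}},$$

with $0/0=0$. Each $\nu'_j$ is zero or a fixed weighted average of the entries of $\nu$, so $\nu'$ is fair. Each column of $T'$ is zero or has the same norm as the corresponding column of $T$. Hence

$$\|T'\|_F\le4\sqrt N,\qquad\|T\partial Q\|_\nu=\|T'\operatorname{diag}(\sqrt{\nu'})\,\partial Q\|_F.$$

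Set $\tilde\nu=M\nu'$, and consider a cell on which $\|\partial Y^{(l-b)}\|_{\tilde\nu}\le\rho$. By Lemma A.1(2), the matrices $\operatorname{diag}(\sqrt{\nu'})Q$ from this cell lie in a ball of radius $\lesssim\rho$. They have a bounded number of columns, so left multiplication by $T'$ is a linear map of Frobenius norm $\lesssim\sqrt N$. By (F2), the cell splits into at most $2^k$ cells on which $\|\partial Y^{(l)}\|_\nu\lesssim\rho\sqrt{N/k}$. $\square$

### B.2 Proofs of the upper bounds

By Lemma B.1, it suffices to bound $\mathbb Ew_\nu$ for fair $\nu$. We repeatedly use $\mathbb E\|s^{(l)}\|_\nu^2\le1$.

**Proof of Theorem 3.1(a).** Put $h=h(B)$. Let $\Pi$ be the coordinate projection onto the at most $h$ nodes with $(s^{(1)}_i)^2>h$. Write

$$F=F'+F'',\qquad F'=B\Pi H^{(1)}\beta,\qquad F''=B(I-\Pi)H^{(1)}\beta.$$

The vectors $F'$ lie in a fixed space of dimension at most $h$, and $|F'|\lesssim s^{(2)}$. Their contribution to the width is therefore $\lesssim\sqrt h\,\|s^{(2)}\|_\nu$.

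At each remaining node, Lemma B.2 gives

$$|\partial(H^{(1)}_i\beta)|\lesssim\|\partial Y_i^{(1)}\|\lesssim\sqrt h\,\|(B\partial Y^{(0)})_i\|.$$

Two applications of Lemma A.1(2) yield $\|\partial F''\|_\nu\lesssim\sqrt h\,\|J_{M^2\nu}\partial\omega\|$. By (F1), this part contributes $\lesssim\sqrt h\,\|J_{M^2\nu}\|_F$. Taking expectations gives $\mathbb Ew_\nu\lesssim\sqrt h$. $\square$

**Proof of the upper bounds in Theorems 3.2 and 3.3.** Iterating (6) and applying (F1) gives

$$\mathbb Ew_\nu\lesssim\prod_{l=1}^g\|t^{(l)}\|_\infty.$$

The product is at most $2^gR^{g(g+1)/2}$ when $\|B\|_\infty\le R$, which proves the bound in Theorem 3.3. It is also at most $2^g\Delta^{g/2}$, which gives the term $r=0$ of (4).

Now fix $1\le r\le\lceil g/2\rceil$, and let $\kappa\ge1$ be the corresponding term of (4). Divide the first $\min\{2r,g\}$ gates into $r$ consecutive blocks of size one or two. Working backward from $F$, apply (6) to the output and to the other $(g-2r)_+$ gates. Apply Lemma B.3 to each block. Finish at $Y^{(0)}$ with Lemma B.2 and (F2). For some fair $\tilde\nu$, this gives

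$$e_{(r+1)k}(F,\nu)\lesssim\Delta^{(g-2r)_+/2}\Big(\frac Nk\Big)^{r/2}\frac{\|J_{\tilde\nu}\|_F}{\sqrt k}=\Big(\frac\kappa k\Big)^{(r+1)/2}\|J_{\tilde\nu}\|_F.$$

Also $e_k(F,\nu)\lesssim\|s^{(g+1)}\|_\nu$ for every $k$. Since $r\ge1$ and $e_k$ is nonincreasing in $k$,

$$\mathbb Ee_k(F,\nu)\lesssim\min\{1,\kappa/(k+1)\}.$$

By (F3), $\mathbb Ew_\nu\lesssim\sqrt\kappa$. Minimizing over $r$ bounds $\Gamma_n$, and (3) then bounds $\mathcal E_n$. $\square$

## C. Lower Bounds

### C.1 Lemmas

#### C.1.1 From sign patterns to excess risk

Call an instance *$(k,\mu)$-shattered* if there are disjoint node sets $S_1,\dots,S_k$ of size $\mu N/k$ each, signs $\chi_i\in\{\pm1\}$ and a number $\alpha\gtrsim1$ with the following property. For each $\sigma\in\{\pm1\}^k$, some $F^\sigma\in\mathcal F_g(A)$ satisfies

$$\|F^\sigma\|_\infty\le\tfrac12,\qquad\sigma_j\chi_iF_i^\sigma\ge\alpha\quad\text{for all }j\text{ and }i\in S_j.$$

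**Lemma C.1.** *A $(k,\mu)$-shattered instance has $\mathcal E_n\gtrsim\min\{\mu,\sqrt{\mu k/n}\}$.*

**Proof.** Draw $\sigma$ uniformly and let $0<\gamma\le\frac12$. Give the label at $i\in S_j$ mean $\gamma\sigma_j\chi_i$, and give all other labels mean zero. Then $\mathrm{OPT}_A\le\mathcal L(F^\sigma)\le1-\gamma\alpha\mu$.

Convexity gives $L(t,y)\ge1-yt$ for all $t$, so $L(t,1)+L(t,-1)\ge2$. Since $L\ge0$, every prediction has expected loss at least $1-|\tau|$ against a label of mean $\tau$. Let $\bar\sigma_j$ be the posterior mean of $\sigma_j$. Averaged over $\sigma$, any learner therefore has risk at least

$$1-\frac{\gamma\mu}k\sum_j\mathbb E|\bar\sigma_j|.$$

Given $\Omega$, the mean of $|\bar\sigma_j|$ is the total variation distance between the two laws of the labels in $\Omega\cap S_j$. Each such label contributes Kullback–Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. Pinsker's and Jensen's inequalities give $\mathbb E|\bar\sigma_j|\le\gamma\sqrt{2n\mu/k}$.

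Choose $\gamma=\frac\alpha3\min\{1,\sqrt{k/(n\mu)}\}$. Then $\mathbb E|\bar\sigma_j|\le\alpha/2$, and the average excess risk is at least $\gamma\alpha\mu/2$. $\square$

#### C.1.2 Amplification on the hub component

**Lemma C.2.** *Let $a\ge b\ge1$ be integers, with $a=b$ if $g$ is even. Put $m=\lceil g/2\rceil$ and $k=a^mb^{g-m}$. If $N\ge16abk$, there is a $(k,\mu)$-shattered $N$-node instance with $\mu\ge1/16$ and $\max_id_i\le4a$.*

**Proof.** Form $k$ groups, each with $\lfloor N/(16abk)\rfloor$ disjoint copies of $K(a,b)$. Leave the remaining nodes isolated. Let $S_j$ consist of the leaves of the major nodes in group $j$. Then $\mu\ge1/16$.

In each copy, set $\chi=1$ on half of the major nodes and half of the minor nodes, and $\chi=-1$ on the others. Each leaf inherits its neighbor's sign. Let $A'$ be $A$ with the entries between major and minor nodes set to zero. There are four node types: major nodes, minor nodes, and the leaves of each. If $v$ is constant on each type, the signs cancel along the removed entries, so

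$$A(\chi v)=\chi A'v.$$

*The network.* Let $\mathbf e_1,\dots,\mathbf e_{k+3}$ be orthonormal. Give node $i$ of group $j$ the feature $(\mathbf e_j+\mathbf e_{k+1}+\chi_i\mathbf e_{k+2})/\sqrt3$. Give the remaining nodes the feature $\mathbf e_{k+3}$. With $\eta=k^{-1/2}$, take the first three columns of $W$ to be

$$\eta\sum_j\sigma_j\mathbf e_j,\qquad\mathbf e_{k+1},\qquad\mathbf e_{k+2}.$$

On one copy, define nonnegative vectors, constant on types, by

$$f^{(0)}=\phi(\eta A\mathbf 1/\sqrt3),\qquad u^{(0)}=\phi(A\mathbf 1/\sqrt3),\qquad v^{(0)}=\phi(A'\mathbf 1/\sqrt3).$$

For $1\le l<g$, put

$$f^{(l)}=\Phi(Af^{(l-1)})\,Au^{(l-1)},\quad u^{(l)}=\Phi(Au^{(l-1)})\,Au^{(l-1)},\quad v^{(l)}=\Phi(Au^{(l-1)})\,A'v^{(l-1)},$$

and finally $f^{(g)}=\Phi(Af^{(g-1)})\,A'v^{(g-1)}$.

Choose the columns of $V_l$ and $U_l$ to be the coordinate vectors that select these factors. The activations are odd. Hence on group $j$ the first three columns of $H^{(l)}$ are $\sigma_jf^{(l)}$, $u^{(l)}$ and $\chi v^{(l)}$ for $l<g$, and the first column of $H^{(g)}$ is $\sigma_j\chi f^{(g)}$. With $\beta=(\lambda,0,\dots,0)$, the output is

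$$F^\sigma=\lambda\,\sigma_j\chi\,A'f^{(g)}$$

on group $j$, and zero outside the groups. It remains to show that $A'f^{(g)}\gtrsim1$ on $S_j$ and $A'f^{(g)}\lesssim1$ everywhere. A small constant $\lambda$ then completes the proof.

*Size of the multipliers.* Suppose $0\le x\le\sqrt d$ and $x\gtrsim1$ on all leaves. Then $Ax\asymp A'x\asymp\sqrt d$. The upper bound follows from $A\sqrt d=\sqrt d$. The lower bound comes from the self-loop at a leaf, and from the attached leaves at any other node. By induction, every $u^{(l)}$ and $v^{(l)}$ is such a vector.

Put $z^{(l)}=f^{(l)}/\sqrt d$ and $E=\operatorname{diag}(\sqrt d)M$. Since $Af^{(l)}=Ez^{(l)}$, we obtain

$$z^{(l)}\asymp\min\{1,Ez^{(l-1)}\}\qquad(1\le l\le g).\tag{7}$$

Initially, $z^{(0)}\le\eta$ everywhere and $z^{(0)}\gtrsim\eta$ on the leaves.

*Lower estimate.* Leaves form at least a quarter of the closed neighborhood of a major node, and so do minor nodes. The symmetric statement holds at a minor node. In (7), a major node therefore gains a factor $\gtrsim\sqrt a$ over its leaves or over the minor nodes, up to the cap at one. A minor node similarly gains $\gtrsim\sqrt b$.

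Start at leaves, alternate between major and minor nodes, and end at the major nodes in step $g$. There,

$$z^{(g)}\gtrsim\min\{1,\eta\,a^{m/2}b^{(g-m)/2}\}=1.$$

At a leaf of a major node $i$, the value of $A'f^{(g)}$ is at least $z_i^{(g)}/\sqrt2\gtrsim1$.

*Upper estimate.* We have $\|E\|_\infty\le2\sqrt a$. Distinct adjacent nodes satisfy $d_id_j\le16ab$, so

$$(E^2\mathbf 1)_i=\frac1{d_i}\sum_{j\sim i}\sqrt{d_id_j}\le1+4\sqrt{ab}.$$

Use the second bound if $g$ is odd, and the first if $g$ is even, where $a=b$. In either case (7) gives

$$\|z^{(g-1)}\|_\infty\lesssim\eta\,(ab)^{(g-1)/4}=a^{-1/2}.$$

Thus $z^{(g)}\lesssim a^{-1/2}$ on leaves, and $z^{(g)}\lesssim1$ everywhere. At a leaf, $A'f^{(g)}\lesssim1$ follows at once. At any other node $i$, only the self-loop and the attached leaves contribute, so $(A'f^{(g)})_i\lesssim1+\sqrt{d_i/a}\lesssim1$. $\square$

For $g=1$, this network is a target of Li et al. with one neuron in each factor and unit-norm weights.

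The instance can also be made to meet their degree-group condition with $A^*=A$. That condition, their equation (8), admits $A^*=A$ when the number of degree groups is bounded and the average degree is comparable to the maximum. At least half of our nodes are unused, and arranging them into cliques of size $3a+1$ achieves this without changing any $F^\sigma$.

#### C.1.3 Amplification on the layered component

**Lemma C.3.** *Let $k=q^{g+2+g(g+1)/2}$ and $N\ge(g+3)kq^{2g+3}$. There is a $(k,\mu)$-shattered $N$-node instance with $\|A\|_\infty\le3\sqrt q$ and $\mu\asymp q^{-(g+2)}$.*

**Proof.** Form $k$ groups with the same, largest possible, number of copies of $T(q)$. Leave the other nodes isolated. Let $S_j$ be the union of the levels $\mathcal V_{g+2}$ in group $j$, and put $\chi=\mathbf 1$. Then $\mu\asymp q^{-(g+2)}$.

Write $\rho=\sqrt q$. On $\mathcal V_l$ we have $q^l\le d_i\le3q^l$. In each row of $A$, the entries pointing to the preceding level sum to a number in $[\rho/3,\rho]$. The other entries sum to at most two. Thus $\|A\|_\infty\le3\rho$.

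Use the features and the columns $f,u$ from Lemma C.2, now with $f^{(l)}=\Phi(Af^{(l-1)})Au^{(l-1)}$ for $l=g$ as well. The output on group $j$ is $\lambda\sigma_jAf^{(g)}$.

Say that a nonnegative vector has *profile* $(l,x)$ if it is $\lesssim x$ everywhere and $\gtrsim x$ on $\mathcal V_l$. Three rules apply:

* Multiplication by $A$ changes $(l,x)$ to $(l+1,\rho x)$.
* An activation changes $(l,x)$ to $(l,\min\{1,x\})$.
* The product of profiles $(l,x)$ and $(l,x')$ is $(l,xx')$.

The vector $\mathbf 1$ has profile $(0,1)$. By induction, $u^{(l)}$ has profile $(l+1,\rho^l)$, and $f^{(l)}$ has profile

$$\big(l+1,\ \eta\rho^{\,l+1+l(l+1)/2}\big).$$

Here $\eta=k^{-1/2}=\rho^{-(g+2)-g(g+1)/2}$, so the cap at one is never active in the recursion for $f$. Hence $Af^{(g)}$ has profile $(g+2,1)$, and a small constant $\lambda$ finishes the proof. $\square$

### C.2 Proofs of the lower bounds

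**Proof of Theorem 3.2.** If $\Delta<4$ or $N<16$, then $\kappa_g\lesssim1$. Take an edgeless graph with identical unit features. The class contains constant vectors $\pm c\mathbf 1$ with $1\lesssim c\le\frac12$, so Lemma C.1 applies with $k=\mu=1$.

Otherwise put $\Delta_0=\Delta/4$ and $N_0=N/16$. For real $a,b$, put $k=a^mb^{g-m}$. Starting at $(1,1)$, move $(a,b)$ continuously as follows:

* If $g$ is even, increase $a=b$ to $\Delta_0$.
* If $g$ is odd, first increase $a$ to $\Delta_0$, and then increase $b$ to $\Delta_0$.

Stop when $abk=N_0$ or when the path ends. There are three cases:

* At the end of the path, $k=\Delta_0^g$.
* On the even path or the first part of the odd path, $k=N_0^{m/(m+1)}$.
* On the second part of the odd path, $k^m=\Delta_0N_0^{m-1}$.

These are the terms $r=0$, $r=m$ and $r=m-1$ of $\kappa_g(N_0,\Delta_0)$. In every case, $k\gtrsim\kappa_g(N,\Delta)$. Rounding $a$ and $b$ down loses at most a factor $2^g$ in $k$. Lemmas C.2 and C.1 now give the claim. $\square$

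**Proof of Theorem 3.1(b).** Apply the preceding construction with $g=1$ and $\Delta=h$. It does not depend on $n$, and $\kappa_1(N,h)=h$. Lemma A.1 gives $\|A\|_\infty^2\le h$, and hence $h(A)\le h$. $\square$

**Proof of Theorem 3.3.** Take $q=\lfloor R^2/9\rfloor$. Since $kq^{2g+3}=q^{(g+2)(g+5)/2}$, Lemma C.3 applies and $n\gtrsim k/\mu$. Lemma C.1 gives $\mathcal E_n\gtrsim\sqrt{\mu k/n}$, and $\mu k\asymp q^{g(g+1)/2}\asymp R^{g(g+1)}$. $\square$

**Proof of Corollary 3.4.** Run empirical risk minimization over $\mathcal F_1(A^*)$ with $n=h$ labels. By Theorem 3.1(a), its expected risk is at most $\mathrm{OPT}_{A^*}+C_1\sqrt{h(A^*)/h}$. By Theorem 3.1(b), its expected risk is at least $\mathrm{OPT}_A+c_1$ for some label distributions. Here $C_1,c_1>0$ are constants. Choose $c>0$ with $c+C_1\sqrt c\le c_1$. $\square$
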